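# On the Role of Convexity in Offline Reinforcement Learning: When Realizability Can Replace Completeness for Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when realizability-type assumptions can replace completeness-type assumptions in offline reinforcement learning (RL). We consider finite-horizon problems whose backup operators are monotone and commute with adding constants. The data are independent transitions that cover all policies, and the goal is to estimate the value with a sample size independent of the number of states. The realizable target may be any function of the environment and the data distribution, provided its number of bits per state does not grow with the state space.

We prove a dichotomy: some such target gives polynomial sample complexity if and only if the backup operators are all convex or all concave. In every other case, every such target requires $2^{H^{\Omega(1)}}$ samples at horizon $H$, even with two candidates, while Bellman completeness still gives a polynomial bound. The hard side includes zero-sum Markov games, with or without entropy regularization. The proof rests on a principle that turns one finite counterexample into a lower bound against all these targets.

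## 1 Introduction

Guarantees for offline RL in large state spaces rest on two kinds of function assumptions. A *realizability-type* assumption places one object, determined by the problem, in a given class. A *completeness-type* assumption places one object in the class for every candidate, including the wrong ones. The second kind is harder to justify, and enlarging a class can destroy it.

Mao et al. (2024) argued that completeness is necessary and identified the main obstacle to proving so. A lower bound defeats a particular list of targets, and a further target may make the problem learnable again. This has happened for Markov decision processes (MDPs). Value realizability is insufficient (Foster et al., 2022), but a regularized value function together with a density ratio is sufficient (Zhan et al., 2022). A proof of necessity must therefore handle targets that nobody has proposed yet, including those that depend on the data distribution.

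We give such a proof and determine which backup operators it applies to. Throughout, the task is value estimation from independent transitions under all-policy coverage, and sample sizes may not depend on the number of states.

1. (Section 3) We allow any target with a bounded number of bits per state. Theorem 1 states that some such target suffices exactly when the backups are all convex or all concave.
2. (Section 4) We prove a transfer principle (Theorem 2). If two finite problems can imitate each other one transition at a time, no such target separates suitable enlargements of them.
3. (Section 5) We construct such a pair whenever convexity and concavity both fail, however slightly (Theorem 3). For turn-based zero-sum games, learning a near-optimal policy takes $2^{\Omega(H/\log H)}$ samples (Corollary 1).
4. (Section 6) The restriction on targets is nearly sharp. A number of bits per state that is logarithmic in the number of states, and polynomial in the other parameters, always suffices (Proposition 3).

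Theorems 2 and 3 are the main contributions. The positive results adapt known arguments.

## 2 Preliminaries and Related Works

### 2.1 Decision problems

Fix a number of actions $A$. A *backup operator* is a map $\omega:\mathbb R^A\to\mathbb R$ that is nondecreasing in each coordinate and satisfies $\omega(0)=0$ and $\omega(q+t\mathbf 1)=\omega(q)+t$. Let $\Omega$ be a nonempty set of backup operators.

An *$\Omega$-problem* $M$ has a finite layered state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_{H+1}$, an initial distribution $\mu_0$, a transition kernel $P$, and an operator $\omega_h\in\Omega$ for each layer. Rewards satisfy $|r|\le r_{\max}$, where $r_{\max}\ge1$. With $V=0$ on $\mathcal S_{H+1}$, define for $s\in\mathcal S_h$
$$Q(s,a)=r(s,a)+\mathbb E_{s'\sim P(\cdot|s,a)}V(s'),\qquad V(s)=\omega_h(Q(s,\cdot)).$$
The *value* is $J(M)=\mathbb E_{\mu_0}V$. This is a version of the generalized MDPs of Littman & Szepesvári (1996).

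For a function $q$, put $V_q(s)=\omega_h(q(s,\cdot))$, with $V_q=0$ on the last layer, and $\mathcal Tq=r+PV_q$.

**Example 1.** MDPs have $\Omega=\{\max\}$, and turn-based zero-sum games have $\Omega=\{\max,\min\}$. Entropy regularization replaces these operators by $\pm\alpha\log\big(\frac1A\sum_a e^{\pm q_a/\alpha}\big)$. The median of three numbers and the value of a $2\times2$ matrix game are backup operators that are neither convex nor concave.

### 2.2 Offline learning

For each layer $h\le H$, the dataset contains $N$ independent tuples $(s,a,r,s')$ with $(s,a)\sim d^{\mathcal D}_h$. The data have *coverage $C$* if $d^\pi_h\le C\,d^{\mathcal D}_h$ for all $h$ and all policies $\pi$, where $d^\pi_h$ is the state-action occupancy. Here a policy chooses the actions of all players.

The learner knows $\mathcal S$, $\mu_0$, the operators and $d^{\mathcal D}$. It *succeeds* if it estimates $J(M)$ within $\varepsilon\le1$ with probability at least $3/4$.

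### 2.3 General function approximation

For MDPs, Bellman completeness and coverage give polynomial bounds (Chen & Jiang, 2019). Completeness can be exchanged for stronger coverage (Xie & Jiang, 2021), or for a realizable density ratio or Lagrange multiplier (Zhan et al., 2022; Chen & Jiang, 2022; Uehara et al., 2023). For Markov games, the general guarantees of Zhang et al. (2023) assume completeness.

### 2.4 Lower bounds in offline RL

Foster et al. (2022) defeat value realizability by hiding a random subset of states. Jia et al. (2024) obtain exponential bounds for policy evaluation when a behaviour policy generates the data. Mao et al. (2024) defeat the value function and density ratio of a comparator policy, as well as broad families of targets that are accurate only on part of the state space. Liu et al. (2026) show that $Q^\star$-realizability and completeness together fail under partial coverage.

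We use hidden random structure as in the first of these works, and a discrepancy that decays exponentially along the horizon as in the second. None of these bounds covers arbitrary data-dependent targets. For MDPs with coverage, Proposition 2 shows that no value-estimation bound can.

## 3 On the Reach of Realizability-Type Assumptions

**Definition 1** (Target). A *$B$-bit target* is any rule $\Phi$ that assigns to each pair $(M,d^{\mathcal D})$ a string of $B|\mathcal S|$ bits. A finite class $\mathcal F$ of strings is *realizable* if $\Phi(M,d^{\mathcal D})\in\mathcal F$.

**Example 2.** Any fixed number of bounded functions on states and actions, at any fixed precision, forms a target. This covers value functions, density ratios, multipliers and discretized return distributions. An encoder together with a discretized latent model of bounded size is also covered. The rule need not be computable or symmetric, and it may use the names of the states.

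**Definition 2.** *Realizability suffices for $\Omega$* if there is a polynomial $p$ with the following property. For all $H,C,r_{\max},\varepsilon$, there exist an integer $B$, a $B$-bit target, and a learner that succeeds on all $\Omega$-problems with these parameters and all realizable classes, using $N\le p(H,C,r_{\max},1/\varepsilon,\log|\mathcal F|)$.

The number $B$ may grow arbitrarily fast with $H,C,r_{\max}$ and $1/\varepsilon$. It may not depend on $|\mathcal S|$.

For a large absolute constant $c$, write $N_0(k)=c\,C^2H^4r_{\max}^2\varepsilon^{-2}\log(2Hk)$.

**Proposition 1** (Completeness). *Let $\Omega$ be arbitrary and let the data have coverage $C$. Given finite classes with $Q\in\mathcal Q$ and $\mathcal T\mathcal Q\subseteq\mathcal G$, a learner succeeds with $N=N_0(|\mathcal Q||\mathcal G|)$.*

**Proposition 2** (Convexity). *Suppose the operators in $\Omega$ are all convex or all concave, and the data have coverage $C$. There is a target, consisting of a rounded value function and a rounded density ratio, with which a learner succeeds using $N=N_0(|\mathcal F|)$. It has $B=O(A\log(2CHr_{\max}/\varepsilon))$.*

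Proposition 1 is standard. Proposition 2 follows the pessimistic selection argument of Chen & Jiang (2022). Both are proved in Appendix B.

In Proposition 2, convexity supplies one linearization that bounds the error of every candidate from the same side. A single density ratio can then test all candidates. This suggests a question.

**Question 1.** *Without convexity, can some other target do the same job?*

Our main result says that none can.

**Theorem 1** (Dichotomy). *Realizability suffices for $\Omega$, in the sense of Definition 2, if and only if all operators in $\Omega$ are convex or all are concave.*

The "if" direction is Proposition 2. The "only if" direction is Theorem 3.

## 4 A Principle for Lower Bounds Against All Targets

**Definition 3** (Template). A *template* is a pair of $\Omega$-problems, called worlds $0$ and $1$, that differ only in their deterministic initial state. States are pairs $x=(o,p)$, with a *public* part $o\in\mathcal O$ that includes the layer and a *private* part $p$ that takes at most eight values. We require the following.

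1. The two initial states have the same public part.
2. The law of the next public part depends only on the current public part and the action. Every $o\in\mathcal O$ is reachable.
3. In world $b$, under any policy that uses only public parts, $p$ given $o$ is uniform on a fixed set $\mathcal P^b_o$.

Let $\mathrm{reach}(o)$ be the largest probability with which a policy of the public MDP visits $o$. For each $(o,a)$, take a policy that attains this probability and plays $a$ at $o$. The uniform mixture of these policies has the same occupancies as a Markov policy on public parts, which we use as the behaviour policy. Its public occupancy satisfies
$$\rho(o,a)\ge \mathrm{reach}(o)/(A|\mathcal O|).\tag{1}$$

**Definition 4** (Mutual simulation). Let $\Xi$ be a finite set of *seeds*, each acting as a map on states that preserves public parts. In world $b$, draw a layer-$h$ transition $(x,a,r,x')$ under the behaviour policy and an independent uniform seed $\xi$. Set
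$$x^b=x,\quad x^{1-b}=\xi(x),\quad x'^{\,b}=x',\quad x'^{\,1-b}=\xi(x').$$
Let $\nu_h^b$ be the law of $(x^0,x^1,a,r,x'^0,x'^1)$. The seeds form a *$\delta$-mutual simulation* if, for every $h$:

- the marginal laws of $(x^0,x^1)$ and of $(x'^0,x'^1)$ do not depend on $b$; and
- $\mathrm{TV}(\nu_h^0,\nu_h^1)\le\delta$.

In words, each world can forge a state of the other, and one transition barely reveals which of the two states is forged.

**Theorem 2** (Transfer). *Suppose a template has a $\delta$-mutual simulation. For all $B$ and $N$, there exist a state space, distributions $\mu_0$ and $d^{\mathcal D}$, and a random pair of $\Omega$-problems $(M_0,M_1)$ on that space such that:*

1. *$M_b$ has the horizon, operators, reward range and initial $Q$-values of world $b$;*
2. *in both problems, $d^{\mathcal D}$ is the occupancy of one Markov policy and has coverage $8A|\mathcal O|$;*
3. *for every $B$-bit target $\Phi$, with $\varphi_c=\Phi(M_c,d^{\mathcal D})$ and $\mathcal D_b$ a dataset from $M_b$,*
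$$\mathrm{TV}\big((\varphi_0,\varphi_1,\mathcal D_0),\ (\varphi_0,\varphi_1,\mathcal D_1)\big)\le HN\delta+\tfrac1{10}.$$

The proof is in Appendix C. Each state carries many slowly changing seeds that have no effect on rewards. One of them, chosen at random, ties the two problems together. Neither problem alone reveals which seed this is, and a target has too few bits to describe them all.

**Remark 1.** The proof also permits giving the learner, with each candidate, the template state underlying every state. This costs three more bits per state. It determines the exact $Q$-function and the exact density ratio of every Markov policy on template states. Rounding is therefore not the cause of the hardness.

## 5 Lower Bounds Without Convexity

**Theorem 3.** *Suppose $\Omega$ contains an operator that is not convex and an operator, possibly the same one, that is not concave. There are constants $r_{\max}$ and $H_0$, depending only on $\Omega$, such that the following holds. Fix $H\ge H_0$, any $B$, any $B$-bit target $\Phi$, and any learner with $N\le2^{H^{1/4}}$. Then there exist an $\Omega$-problem $M$ with horizon $H$ and rewards bounded by $r_{\max}$, a data distribution $d^{\mathcal D}$, and a class $\mathcal F$ such that:*

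1. *$d^{\mathcal D}$ is the occupancy of a Markov behaviour policy and has coverage $H^3$;*
2. *$\mathcal F$ is realizable and $|\mathcal F|\le2$;*
3. *the learner's estimate misses $J(M)$ by more than $1$ with probability at least $1/3$.*

The proof is in Appendix D. The two operators are first amplified into approximate versions of $\max$ and $\min$. These are used to play $R$ successive games about the parity of a bit string, with a little noise between games.

The forged parity is always wrong in the first game. The chance that forging continues is halved from each game to the next, and the corrections look exactly like the noise. Only a $2^{-R}$ fraction of the discrepancy reaches the rewards.

### 5.1 Interpretation of Theorem 3

Theorem 3 needs neither ties nor nonsmooth operators. It applies to entropy-regularized zero-sum games at every fixed temperature, to simultaneous-move games, and to the median. It also applies to maximization combined with a nonlinear concave risk measure over a recorded disturbance. In all these cases, Proposition 1 gives a polynomial bound under completeness.

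For ordinary games the exponent improves, and the bound extends to policy learning.

**Corollary 1.** *Consider turn-based zero-sum games with two actions and total reward in $\{0,1\}$. There is $c>0$ such that the following holds for all large $H$, every $B$, every $B$-bit target, and every learner with $N\le2^{cH/\log H}$. Some game of horizon $H$ satisfies items 1 and 2 of Theorem 3, and in it the learner's policy for the maximizer has expected suboptimality at least $1/6$ against a best-responding opponent.*

Thus the guarantee of Zhan et al. (2022), which is independent of $|\mathcal S|$, has no analogue for zero-sum games with any bounded list of finite-precision targets. This remains so when all pairs of policies are covered.

### 5.2 Limitations of the lower bound

The data are independent transitions, and we prove nothing about full trajectories. The state space is very large and depends on $B$ and $N$, so we do not exclude sample sizes that grow with $\log|\mathcal S|$. The exponent $1/4$ is not optimized.

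## 6 On Longer Targets

Some restriction on length is needed, because a long enough target can encode the model. In fact, one logarithmic factor is enough.

**Proposition 3.** *For every $\Omega$, under coverage $C$, there is a target with $\mathrm{poly}(A,H,C,r_{\max},1/\varepsilon)\cdot\log|\mathcal S|$ bits per state with which a learner succeeds using $N=N_0(|\mathcal F|)$.*

This target is a sparse list of transitions (Appendix B). It needs $\log|\mathcal S|$ bits to name each successor, and is in effect a model.

## 7 Conclusion

For value estimation from covered transition data, realizability with bounded information per state can replace completeness exactly when the backups are all convex or all concave. In every other case the necessity argued for by Mao et al. (2024) holds against all such targets, including those that depend on the data distribution. Whether the same boundary holds for trajectory data is left open.

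## A Helper Lemmas

**Lemma 1.** *Under coverage $C$, every $q$ satisfies $|\mathbb E_{\mu_0}V_q-J(M)|\le C\sum_h\mathbb E_{d_h^{\mathcal D}}|q-\mathcal Tq|$.*

*Proof.* Backup operators are 1-Lipschitz in the maximum norm. Let $\pi(s)$ maximize $|q-Q|(s,\cdot)$. Then
$$|V_q-V|(s)\le|q-\mathcal Tq|(s,\pi(s))+\mathbb E_{s'\sim P(\cdot|s,\pi(s))}|V_q-V|(s').$$
Unroll this inequality and apply coverage to $\pi$. ∎

**Lemma 2** (Planting). *Fix a law $p$ on a finite set and values $y_1,\dots,y_m$ in its support. Consider two experiments.*

- *(I) Draw $n$ entries i.i.d. from $p$. For each $j$, choose a uniform position holding $y_j$.*
- *(II) Choose $m$ distinct uniform positions and write $y_1,\dots,y_m$ there. Draw the other entries i.i.d. from $p$.*

*The two joint laws of entries and positions are within $o(1)$ in total variation as $n\to\infty$. In particular, the sequence in (II) is within $o(1)$ of an i.i.d. sequence.*

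*Proof.* Under (I), the positions exist and are distinct with probability $1-o(1)$. On that event the likelihood ratio of (II) to (I) is $(1+o(1))\prod_j n_{y_j}/(np(y_j))$, where $n_y$ counts the entries equal to $y$. This ratio tends to $1$ in probability. ∎

On a power of $\Xi$ with the uniform measure, let $\mathsf N_\eta$ be the self-adjoint operator that averages over redrawing each coordinate independently with probability $\eta$. It multiplies a degree-$d$ component of the Efron–Stein decomposition by $(1-\eta)^d$ (O'Donnell, 2014, Chapter 8). Unmarked norms are $L^2$ norms.

**Lemma 3.** *Let $f,g:\Xi^L\to[0,K]$. Fix a coordinate $l$, and let $f_\alpha$ be $f$ with that coordinate set to $\alpha$. Define*
$$u_{\alpha\beta}=f_\alpha\cdot\mathsf N_\sigma g_\beta,\qquad v_{\alpha\beta}=g_\beta\cdot\mathsf N_\sigma f_\alpha,\qquad I_l(f)=\max_{\alpha,\alpha'}\|\mathsf N_\sigma(f_\alpha-f_{\alpha'})\|.$$
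*Then, for all $\alpha,\beta,\alpha',\beta'$,*
$$\|\mathsf N_\eta(u_{\alpha\beta}-v_{\alpha'\beta'})\|\le K^2\sqrt{2\sigma/\eta}+K I_l(f)+KI_l(g).\tag{2}$$
*Moreover,*
$$\frac1L\sum_lI_l(f)^2\le\frac{2|\Xi|^2K^2}{\sigma L}.\tag{3}$$

*Proof.* We use $d(1-x)^{d-1}\le1/x$. Let $\tilde\xi$ be obtained from a uniform $\xi$ by redrawing each coordinate with probability $\sigma$. For $\|\psi\|=1$,
$$\langle\psi,\mathsf N_\eta(u_{\alpha\beta'}-v_{\alpha\beta'})\rangle=\mathbb E\big[(\mathsf N_\eta\psi(\xi)-\mathsf N_\eta\psi(\tilde\xi))\,f_\alpha(\xi)g_{\beta'}(\tilde\xi)\big].$$
The difference inside the expectation has second moment
$$2\sum_E\big(1-(1-\sigma)^{|E|}\big)(1-\eta)^{2|E|}\|\psi_E\|^2\le2\sigma/\eta,$$
where $\psi_E$ are the Efron–Stein components. Also $\|u_{\alpha\beta}-u_{\alpha\beta'}\|\le KI_l(g)$ and $\|v_{\alpha\beta'}-v_{\alpha'\beta'}\|\le KI_l(f)$. The triangle inequality gives (2).

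For (3), bound the maximum by $|\Xi|^2$ times the mean, and use
$$\sum_l\mathbb E_{\alpha,\alpha'}\|\mathsf N_\sigma(f_\alpha-f_{\alpha'})\|^2=2\sum_E|E|(1-\sigma)^{2(|E|-1)}\|f_E\|^2\le2K^2/\sigma.\qquad∎$$

## B Proofs of Sections 3 and 6

Put $\bar V=Hr_{\max}$ and discard candidates $q$ with $\|q\|_\infty>\bar V$. Define
$$\ell_h(q,w)=\mathbb E_{d_h^{\mathcal D}}\big[w(s,a)\,(q(s,a)-r-V_q(s'))\big].$$
In each proof, Hoeffding's inequality makes all the empirical averages used accurate to within $\eta$, with probability at least $3/4$.

*Proof of Proposition 1.* Take $\eta=\varepsilon/(2CH)$. Keep those $q$ for which $|\hat\ell_h(q,\mathrm{sign}(q-g))|\le\eta$ for all $h$ and all $g\in\mathcal G$. The function $Q$ is kept. Taking $g=\mathcal Tq$ shows that every kept $q$ has $\mathbb E_{d^{\mathcal D}_h}|q-\mathcal Tq|\le2\eta$. Output $\mathbb E_{\mu_0}V_q$ for any kept $q$ and apply Lemma 1. ∎

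*Proof of Proposition 2.* Negating the rewards and replacing $\omega$ by $-\omega(-\,\cdot)$ reduces the concave case to the convex one.

Let $\pi(\cdot|s)$ be a subgradient of $\omega_h$ at $Q(s,\cdot)$. Since $\omega_h$ is monotone and commutes with constants, this is a probability vector. Let $w^\star=d^\pi/d^{\mathcal D}\le C$. For every $q$, convexity gives
$$V_q(s)-V(s)\ge\sum_a\pi(a|s)(q-Q)(s,a).$$
Since $q-Q=(q-\mathcal Tq)+P(V_q-V)$, unrolling yields
$$\mathbb E_{\mu_0}V_q-J(M)\ge\sum_h\ell_h(q,w^\star).\tag{4}$$

Take $\eta=\varepsilon/(4H)$. The target is $(Q,w^\star)$, rounded toward zero to multiples of $\eta/(3C\bar V)$. Discard weights outside $[0,C]$. Keep those $q$ with $|\hat\ell_h(q,w)|\le2\eta$ for all $h$ and all weights $w$ in the class. Output the smallest value of $\mathbb E_{\mu_0}V_q$ among them.

The rounded $Q$ is kept, so the output is at most $J(M)+\eta$. Every kept $q$ has $|\ell_h(q,w^\star)|\le4\eta$, so by (4) the output is at least $J(M)-\varepsilon$. ∎

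*Proof of Proposition 3.* Take $\eta=\varepsilon/(10CH)$. In each layer, consider all tests $w(s,a)(q(s,a)-r-v(s'))$ with $|w|\le1$ and $|q|,|v|\le\bar V$. They have an $\eta/4$-net of log-size $O(|\mathcal S|A\log(\bar V/\eta))$. By Hoeffding's inequality, some list of $O(|\mathcal S|A\bar V^2\eta^{-2}\log(\bar V/\eta))$ transitions, with rounded rewards, reproduces the mean of every test within $\eta$. The target consists of one such list per layer.

For each pair of candidates and each layer, fix a test on which the two disagree most. Select the candidate closest to the data on these tests, as in Yatracos (1985). The true target is within $2\eta$ of the data, so the selected candidate is within $4\eta$ of the true target on every test. It is thus within $5\eta$ of the true means.

Now choose $q$ to minimize $\max_{h,|w|\le1}|\ell_h(q,w)|$, computed on the selected lists. The function $Q$ achieves at most $5\eta$. Hence $\mathbb E_{d^{\mathcal D}_h}|q-\mathcal Tq|\le10\eta$ for every $h$, and Lemma 1 applies. ∎

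## C Proof of Theorem 2

Let $m=2HN$ and $t=\eta=1/(100HN)$. The parameters $K,\sigma,L,n$ will be chosen in this order. Every $o(1)$ refers to $n\to\infty$ with the other parameters fixed, and is uniform in $\Phi$.

### C.1 The enlarged problems

Let $\mathcal S=\mathcal O\times[n]$ and $d^{\mathcal D}((o,k),a)=\rho(o,a)/n$. Call $\{o\}\times[n]$ a *block*, and let $\mu_0$ be uniform on the initial block.

A world-$b$ *label* for a state in block $o$ is a pair $(x,\boldsymbol\xi)$ with $x\in\{o\}\times\mathcal P_o^b$ and $\boldsymbol\xi\in\Xi^L$. The *prior* is the uniform law on labels. A labelling is *balanced* if, within each block, all labels occur equally often. We take $n$ divisible by the sizes of all label sets.

A balanced labelling defines a problem as follows.

- The part $x$ moves and earns rewards as in the template.
- Independently, each coordinate of $\boldsymbol\xi$ is redrawn with probability $\eta$.
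- The next state is uniform among the states that have the new label.

By backward induction, the $Q$-values are those of the template. Under the behaviour policy the label is uniform given the block, so the occupancy is $d^{\mathcal D}$.

For coverage, condition on the whole path of $\boldsymbol\xi$. The public part still follows its own kernel, so any policy visits block $o$ with probability at most $\mathrm{reach}(o)$. Each value of $\boldsymbol\xi$ has probability $|\Xi|^{-L}$, and each label is shared by at least $n/(8|\Xi|^L)$ states. A given state is therefore visited with probability at most $8\,\mathrm{reach}(o)/n$. Together with (1), this proves items 1 and 2.

### C.2 The coupling

Draw $l$ uniformly from $[L]$. Independently for each state $s$, draw labels $X^0(s)$ and $X^1(s)$ as follows. With probability $t$, declare $s$ *free* and draw the two labels independently from their priors. Otherwise:

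1. Draw $(x^0,x^1)$ from the common marginal in Definition 4, conditioned on the block.
2. For $c=0,1$ independently, draw $\xi_l^c$ uniformly among the seeds that map $x^c$ to $x^{1-c}$.
3. Draw the other coordinates of $\boldsymbol\xi^0$ uniformly. Copy them to $\boldsymbol\xi^1$, redrawing each with probability $\sigma$.

By Definition 4, each label has its prior law. Hence each labelling $X^c$, taken alone, has independent prior entries and is independent of $l$ and of the set $Z$ of free states.

Let $M_c$ be defined by a nearest balanced labelling to $X^c$, with ties broken by a fixed rule. The only facts about the target that we use are that $\varphi_c$ is a function of $X^c$ and has entropy at most $B|\mathcal S|$.

### C.3 Planting the data

Fix the true world $b$. With probability $1-o(1)$, balancing changes only $o(n)$ labels. By the law of large numbers and Lemma 2, applied block by block, the experiment is within $o(1)$ of the following *planted* one.

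1. Draw $l$, and draw the $HN$ transitions at the level of world-$b$ labels.
2. For each of the $m$ endpoints, draw its free flag and its other label from their conditional law in C.2.
3. Place the endpoints at distinct uniform states $s_1,\dots,s_m$ of the appropriate blocks.
4. Label all remaining states as in C.2, and compute $\varphi_0$ and $\varphi_1$.

Let $U=Z\cup\{s_1,\dots,s_m\}$. Let $\tau$ list the public parts, actions and rewards of the transitions. The *view* consists of
$$l,\quad \tau,\quad (s_j)_{j\le m},\quad U,\quad X^0|_{U^{\mathsf c}},\quad X^1|_{U^{\mathsf c}},\quad\varphi_0,\quad\varphi_1 .$$
It determines $(\varphi_0,\varphi_1,\mathcal D_b)$, so it suffices to compare the two laws of the view.

Let $\zeta_h=\min(\nu_h^0,\nu_h^1)$. Call a transition *kept* if neither endpoint is free, coordinate $l$ is not redrawn, and an additional coin with success probability $\zeta_h/\nu_h^b$ succeeds. On kept transitions, $(x^0,x^1,a,r,x'^0,x'^1)$ has the sub-probability law
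$$(1-t)^2(1-\eta)\,\zeta_h\tag{5}$$
in both worlds. All transitions are kept with probability at least $1-HN\delta-0.03$.

For each $\tau$, let $\mathbb Q_\tau$ be the reference experiment in which $s_1,\dots,s_m$ are placed in the same way but labelled as free states. Let $D^c$ be the posterior density of $(X^c(s_j))_{j\le m}$ relative to the prior, given $X^c|_{U^{\mathsf c}}$ and $\varphi_c$. Let $D_j^c$ be its $j$th marginal density.

Under $\mathbb Q_\tau$, the two labellings are independent on $U$. By Bayes' rule, fixing the endpoint labels to $(y^0,y^1)$ gives the view the density
$$D^0(y^0)\,D^1(y^1)\tag{6}$$
with respect to $\mathbb Q_\tau$.

### C.4 The posterior is nearly a bounded product

For a fixed set $Y\ni s$, define the conditional mutual information
$$G^c(s,Y)=I\big(X^c(s);\varphi_c\ \big|\ X^c|_{Y^{\mathsf c}}\big).$$
The labels are independent, so $\sum_{s\in Y}G^c(s,Y)\le B|\mathcal S|$. Take $Y=Z$ and average over $Z$. For $s$ uniform in any block, this gives
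$$\mathbb E\,G^c(s,Z\cup\{s\})\le I_0:=B|\mathcal O|/t.\tag{7}$$
The bound does not depend on $L$ or $n$.

**Product form.** This step is a version of the conditioning argument of Raghavendra & Tan (2012). By the chain rule, the expected KL divergence under $\mathbb Q_\tau$ between the joint posterior and the product of its marginals equals
$$\sum_j\mathbb E\big[G^c(s_j,U\setminus\{s_1,\dots,s_{j-1}\})-G^c(s_j,U)\big].$$
By Lemma 2, both argument pairs in the $j$th term are within $o(1)$ in law of $(s,Z\cup\{s\})$, with $s$ uniform in the block of $s_j$ and $Z$ as in C.2. Also, $G^c$ is at most the logarithm of the number of labels. The sum is therefore $o(1)$.

By Pinsker's inequality, $D^c$ and $\prod_jD_j^c$ are within $o(1)$ in expected $L^1$ distance under the prior. The label sets do not depend on $n$. So replacing (6) by $\prod_{c,j}D_j^c(y_j^c)$ costs $o(1)$ in $L^1(\mathbb Q_\tau)$, under any law of the endpoint labels.

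**Truncation.** The event $D_j^c(X^c(s_j))>K$ depends only on $(U,s_j,X^c)$. In the planted experiment, $X^c(s_j)$ has its prior law given its block. By Lemma 2, the other planted states change the law of this triple by $o(1)$.

We may therefore compute the probability of the event in the setting of (7). There $\log D_j^c(X^c(s_j))$ has mean at most $I_0$. Its negative part has mean at most $1$, because $x\log(1/x)\le1$. By Markov's inequality, the event has probability at most $(I_0+1)/\log K+o(1)$.

Choose $K>1$ so that $2m(I_0+1)/\log K\le0.03$, and set $\bar D_j^c=D_j^c\,\mathbf 1\{D_j^c\le K\}$. Let $\bar p_b$ be the integral of $\prod_{c,j}\bar D_j^c(y_j^c)$ over the endpoint labels in world $b$, restricted to outcomes with record $\tau$ and all transitions kept. Below, integrals of $\bar p_b$ are taken with respect to $\sum_\tau\mathbb Q_\tau$.

We have shown that the density of the view in world $b$ dominates a function within $o(1)$ of $\bar p_b$ in $L^1$, and that
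$$\int\bar p_b\ge1-HN\delta-0.06-o(1).\tag{8}$$

### C.5 Comparing the two worlds

The function $\bar p_b$ is a product of one factor per transition, each in $[0,K^4]$. Fix a transition and the template states $x^0,x^1,x'^0,x'^1$. Let $f$ and $g$ be the truncated posteriors at its source for worlds $0$ and $1$, viewed as functions of $\boldsymbol\xi$. Define $u,v$ from $f,g$ as in Lemma 3, and define $u',v'$ in the same way at the destination.

Condition also on the four seeds in coordinate $l$, and integrate over the other coordinates. In world 0, the transition links the two world-0 labels, and each world-1 label is a $\sigma$-noisy copy. The integral is thus $\langle u,\mathsf N_\eta u'\rangle$. In world 1 the roles are reversed, and the integral is $\langle v,\mathsf N_\eta v'\rangle$. By self-adjointness,
$$|\langle u,\mathsf N_\eta u'\rangle-\langle v,\mathsf N_\eta v'\rangle|\le K^2\big(\|\mathsf N_\eta(u-v)\|+\|\mathsf N_\eta(u'-v')\|\big).$$

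Inequality (2) bounds the right side whatever seeds occupy coordinate $l$ in the two worlds. Under $\mathbb Q_\tau$, each single posterior $\bar D_j^c$ is a function of $(U,s_j,X^c)$, and so is independent of $l$. By (3), the expectation of this bound is
$$O\big(\sqrt{\sigma/\eta}+1/\sqrt{\sigma L}\big).$$
Here and below, the implied constant does not depend on $\sigma$, $L$ or $n$.

By (5), the template states have the same weights in both worlds. Sum over them, telescope the product over transitions, and sum over the finitely many records $\tau$. This gives a bound of the same order on $\int|\bar p_0-\bar p_1|$. Choose $\sigma$ and then $L$ to make it at most $0.03$.

By (8), the distance between the two laws of the view is at most
$$1-\int\bar p_0+\int|\bar p_0-\bar p_1|+o(1)\le HN\delta+0.09+o(1).$$
Taking $n$ large proves item 3. ∎

## D Proofs of Section 5

### D.1 The parity game

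All bit arithmetic is in $\mathbb F_2$. Given $R$, choose $W=2^k$ with $12R\le W<24R$. Put $J=W/2$ and $\nu=3/(W+2)$.

The game has $R$ stages, each a bisection protocol of the kind used in refereed games (Feige & Kilian, 1997). The public part records the layer, the leaf $v^-$ at which the previous stage ended, a node $v$ of the binary tree of depth $k$, and a *claim* bit $c$. The private part is $(y,u)$. A stage starts at the root with $u=y$ and runs $k$ rounds of three moves.

1. Nature replaces $u$ by a uniform pair $(u_0,u_1)$ with sum $u$.
2. The maximizer announces a public bit $c_0$. Set $c_1=c+c_0$.
3. The minimizer picks a bit $a$, and $(v,u,c)$ becomes $(va,u_a,c_a)$.

A *noise step* then starts the next stage with the same claim and with $y'=u+\mathfrak n$, where $\mathfrak n\sim\mathrm{Ber}(\nu)$. At the start of stage $R+1$ the state is frozen for $D$ layers, each of which pays $\mathbf 1\{y=c\}$. World $b$ starts with $c=0$ and $y=b$.

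If $u=c$, the maximizer can preserve this equality through a round. If $u\ne c$, the minimizer can preserve the inequality. By backward induction, the values of worlds 0 and 1 are $\frac D2\big(1\pm(1-2\nu)^R\big)$. They differ by at least $D/2$, since $2\nu R\le1/2$.

Nature's moves in a stage can equivalently be generated from a uniform $\theta\in\mathbb F_2^W$ of parity $y$. Let $\theta_v$ be the sum of $\theta$ over the leaves below $v$. The private part is then $(\theta_\varnothing,\theta_v)$ or $(\theta_\varnothing,\theta_{v0},\theta_{v1})$.

Under a policy that uses only public parts, $\theta$ is independent of the public history. It is uniform in stages $i\ge2$, and uniform with parity $b$ in stage 1. Hence the game is a template.

### D.2 A mutual simulation

A seed consists of the following random variables, independent except where indicated.

- A lifetime $\Lambda\in\{1,\dots,R+1\}$ with $\mathbb P(\Lambda\ge i)=2^{1-i}$.
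- For each $i\le R$, a uniform bit $\chi_i$ and a uniform choice $\{j0,j1\}$ among the $J$ pairs of sibling leaves.
- Uniform bits $\gamma_{i,v}$, for $2\le i\le R+1$ and all leaves $v$.
- For each $i\le R$, a mode $\lambda_i$. If $\Lambda\le i$, then $\lambda_i=0$. Otherwise $\lambda_i=0$ with probability $1/(J-1)$, and $\lambda_i=1$ with the remaining probability.

All probabilities are rational, so the seed can be taken uniform on a finite set.

In stages $i>\Lambda$ the seed acts as the identity. In stages $i\le\Lambda$ it sends $y$ to $\tilde y$, where $\tilde y=y+1$ for $i=1$ and $\tilde y=\gamma_{i,v^-}$ for $i\ge2$. For $i\le\min(\Lambda,R)$, it sends $\theta$ to
$$\tilde\theta=\vartheta+\chi_i(\mathbf e_{j0}+\mathbf e_{j1})+(\vartheta_\varnothing+\tilde y)\,\mathbf e_{j1},\qquad
\vartheta=\begin{cases}\theta&\text{if }\lambda_i=0,\\(\gamma_{i+1,v})_v&\text{if }\lambda_i=1.\end{cases}$$
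Here $\mathbf e_v$ is the unit vector of leaf $v$. We have $\tilde\theta_\varnothing=\tilde y$, and each $\tilde\theta_v$ depends on $\theta$ only through $(\theta_\varnothing,\theta_v)$. So the seed does define a map on states.

**Lemma 4.** *These seeds form a $2^{-R}$-mutual simulation.*

*Proof.* We must compare the law of the pair (true, forged) in world 0 with the law of (forged, true) in world 1.

*Transitions within a stage.* Condition on $\Lambda$, $\lambda_i$ and the sibling pair. If $i>\Lambda$, then $\tilde\theta=\theta$. If $2\le i\le\Lambda$, the shift $\theta+\tilde\theta$ is independent of $\theta$. It is uniform on the span of $\mathbf e_{j0},\mathbf e_{j1}$ when $\lambda_i=0$, and uniform on $\mathbb F_2^W$ when $\lambda_i=1$. For $i=1$, the shift is again independent of $\theta$, and is uniform on the odd vectors of the same spaces.

In every case, $(\theta,\tilde\theta)$ in world 0 has the law of $(\tilde\theta,\theta)$ in world 1. The public transition is independent of both vectors, so $\nu_h^0=\nu_h^1$.

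*The noise step after stage $i$, at leaf $v$.* Put $e=y+\tilde y$, $f=u+\tilde u$ and $g=y'+\tilde y'$. Exchanging the true and forged states acts as
$$(y,u,\mathfrak n,e,f,g)\mapsto(y+e,\ u+f,\ \mathfrak n+f+g,\ e,f,g).\tag{9}$$
If $\Lambda<i$, then $e=f=g=0$ and there is nothing to prove.

Condition on $\Lambda\ge i$ and on $(y,u,\mathfrak n)$. The bit $e$ equals $1$ if $i=1$ and is uniform otherwise. Independently of $e$, the pair $(f,g)$ has the following law. The leaf $v$ lies in the chosen sibling pair with probability $1/J$.

| Case | Probability | $v$ in the pair | $v$ outside the pair |
|---|---|---|---|
| $\Lambda=i$ | $\frac12$ | $f$ uniform, $g=0$ | $f=g=0$ |
| $\Lambda>i,\ \lambda_i=0$ | $\frac1{2(J-1)}$ | $(f,g)$ uniform | $f=0$, $g$ uniform |
| $\Lambda>i,\ \lambda_i=1$ | $\frac{J-2}{2(J-1)}$ | $(f,g)$ uniform | $f$ uniform, $g=f+\mathfrak n$ |

The last entry holds because $\tilde u=\tilde y'=\gamma_{i+1,v}$ there.

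None of these laws depends on $(y,u)$. The bit $u$ is uniform given $y$. The bit $y$ is uniform for $i\ge2$, and for $i=1$ the map (9) exchanges its values in the two worlds. It remains to check that $\mathfrak n$ is uniform given each outcome with $f\neq g$.

From the table, each of the outcomes $(f,g)=(1,0)$ and $(0,1)$ has conditional probability
$$\frac3{8J}+\mathbf 1\{\mathfrak n=1\}\,\frac{J-2}{4J}.$$
The required identity is therefore $3(1-\nu)=\nu(2J-1)$, which holds for $\nu=3/(W+2)$. So $\nu_h^0=\nu_h^1$ here as well.

*Frozen layers.* The pair $(y,\tilde y)$ is exchangeable. The rewards of the true and forged states differ only if $\Lambda=R+1$, which has probability $2^{-R}$. ∎

### D.3 Choices from arbitrary operators

**Lemma 5.** *Suppose a backup operator $\omega$ is not concave. There is a constant $c_\omega\ge1$ such that, for every $D\ge1$, there is a gadget with two exits and the following properties.*

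1. *It has $O_\omega(D^2)$ layers, $O_\omega(D^2)$ states per layer, and rewards bounded by a constant depending only on $\omega$.*
2. *If the exits have values $v_0,v_1$ with $|v_0-v_1|\le D$, then the entrance has a value between $v_0$ and $v_1$ that is at least $\max(v_0,v_1)-c_\omega$.*

*If $\omega$ is not convex, the same holds with "at most $\min(v_0,v_1)+c_\omega$".*

*Proof.* We first find a point of strict curvature. Along some segment, $\psi(t)=\omega(z_0+td_0)$, $t\in[0,1]$, falls strictly below its chord $\ell$. For small $\kappa>0$, the function $\psi(t)-\ell(t)+\kappa t(1-t)$ has an interior minimum. Taking second differences there gives $z,d\in\mathbb R^A$ and $\kappa,t_0>0$ such that
$$\tfrac12\big[\omega(z+td)+\omega(z-td)\big]\ge\omega(z)+\kappa t^2\qquad(|t|\le t_0).$$
Adding a constant vector to $d$ leaves the left side unchanged. After rescaling, we may therefore assume $d\in[0,1]^A$.

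The gadget is a walk on the integers, and each step takes two layers. At position $i$, nature first draws a uniform sign $s$, whatever the action. Then, under the operator $\omega$, action $a$ pays $z_a-\omega(z)$. It moves the walk to $i+s$ with probability $d_a$, and to $i-s$ otherwise.

If positions $i\pm1$ have values $v_\pm$, and $t=v_+-v_-$, then position $i$ has value
$$F(v_+,v_-)=\tfrac12(v_++v_-)+\tfrac12\big[\omega(z+td)+\omega(z-td)\big]-\omega(z).$$
The map $F$ is monotone, being a composition of backups and expectations, and $F(v,v)=v$. Put $\beta=8\kappa$. Since $\log\cosh x\le x^2/2$,
$$F(v_+,v_-)\ge\frac1\beta\log\frac{e^{\beta v_+}+e^{\beta v_-}}2\qquad\text{when }|v_+-v_-|\le t_0.\tag{10}$$

Run $T=\lceil16D^2/t_0^2\rceil$ steps from $0$. Take exit 1 if the final position is positive, and exit 0 otherwise. By monotonicity, the entrance value lies between $v_0$ and $v_1$.

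Suppose $v_1\ge v_0$; the other case is its mirror image. The terminal value at position $i$ is at least $v_1+\phi(i)$, where $\phi(i)=\min(0,t_0i/2-D)$. Let $S_j$ be a simple random walk, and put
$$\phi_j(i)=\beta^{-1}\log\mathbb E\,e^{\beta\phi(i+S_j)}.$$
Each $\phi_j$ is $(t_0/2)$-Lipschitz. By (10) and induction, the value at position $i$ with $j$ steps left is at least $v_1+\phi_j(i)$.

The Paley–Zygmund inequality for $S_T^2$, together with symmetry, gives $\mathbb P(S_T\ge\sqrt T/2)\ge3/32$. On that event $\phi(S_T)=0$. Hence $\phi_T(0)\ge-\beta^{-1}\log(32/3)$, as required.

If $\omega$ is not convex, apply this construction to $-\omega(-\,\cdot)$ and negate the rewards. ∎

### D.4 Proof of Theorem 3

In the parity game, replace each move of the maximizer by the gadget of a nonconcave operator. Replace each move of the minimizer by the gadget of a nonconvex operator. In all other layers the actions have identical effects, so the choice of operator is irrelevant.

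The position and sign within a gadget are public, and its transitions and rewards do not depend on private parts. The result is still a template, and the proof of Lemma 4 applies unchanged.

Let $c_\star$ be the larger of the two gadget constants, and set $D=\lceil16c_\star kR\rceil$. Values outside the gadgets stay in $[0,D]$. An episode passes through $2kR$ gadgets, so the value of each world changes by at most $2kRc_\star$. The two values therefore differ by at least
$$D/2-4kRc_\star\ge D/4>2.$$

The template has $O_\Omega((R\log R)^3)$ layers and $O_\Omega(R^4\log^2R)$ public states per layer. Given $H$, take the largest $R$ that fits and pad with frozen layers of zero reward. Then $R$ has order $H^{1/3}/\log H$. For large $H$, this gives $8A|\mathcal O|\le H^3$ and $HN2^{-R}\le1/5$.

Apply Theorem 2, choose $b$ uniformly, and give the learner the class $\mathcal F=\{\varphi_0,\varphi_1\}$ and the dataset $\mathcal D_b$. The class is realizable. The learner's inputs in the two worlds are within $0.3$ in total variation, so every test for $b$ errs with probability at least $0.35$.

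An estimate within $1$ of $J(M_b)$ would identify $b$. Hence some realization of $(b,M_0,M_1)$ makes the learner fail with probability at least $1/3$. This proves Theorem 3, and with Proposition 2 it proves Theorem 1. ∎

### D.5 Proof of Corollary 1

Use the parity game itself with $D=1$, and let the maximizer choose the initial claim in one extra layer. In that layer the private part is $y=b$ and every seed flips it, so Lemma 4 still holds. There are $O(R\log R)$ layers and $O(R^2)$ public states per layer. We may thus take $R$ of order $H/\log H$, with coverage at most $H^3$ for large $H$.

Choosing the claim $c\ne b$ loses at least $1/2$ against a best response. Drawing an initial state and an action from the learned policy is a test for $b$. By Theorem 2, it errs with probability at least $0.35$ whenever $N\le2^R/(5H)$. For some realization of $(b,M_0,M_1)$, the expected suboptimality is therefore at least $0.175>1/6$. ∎
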